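# The Price of Relaxing Constraints Separately in Branch and Bound for Random Bilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the size of a rectangular branch and bound tree depends on the number of quadratic constraints, and on whether they are relaxed separately or through shared product variables. We consider random bilinear programs on a box, with $n$ variables and $P=n^{\alpha+o(1)}\le n/2$ constraints, at tolerances between an inverse power of $n$ and $n/2$. For Gaussian matrices, with high probability the smallest tree has $n^{(\gamma+o(1))n}$ nodes, and best-bound search with bisection attains this size. The exponent is $\gamma=\max\{1/4,\alpha-1/2\}$ for the row-wise relaxation of Al-Khayyal, Larsen and Van Voorhis, and $\gamma=1/4$ when product variables are shared. It is $\max\{0,\alpha-3/4\}$ when each function is replaced by its convex envelope, and $0$ for the semidefinite relaxation. Separate relaxation therefore begins to affect the exponent at $n^{3/4}$ constraints. The lower bounds also hold for the integer test problems of those authors.

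**Key words:** Quadratic constraints, bilinear programming, branch and bound, simultaneous convexification, average-case complexity.

## 1. Introduction

Pooling, blending and design models often contain many quadratic constraints built from the same products of variables. Such a model can be relaxed by convexifying each constraint on its own, or by giving each product one variable that all constraints share. The second choice ties together the errors made in different constraints.

Both choices appear in the paper of Al-Khayyal, Larsen and Van Voorhis [2]. Their algorithm is developed for a relaxation in which every function has its own auxiliary variables. A remark allows identical products to be merged, and the experiments use the merged form. The test problems are random, with half as many constraints as variables. A polynomial and an exponential curve fit the running times about equally well, and the choice between them is left open. We ask what the merging is worth, and how the answer depends on the number of constraints.

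Earlier work compares relaxations mainly on a single box. The envelopes of a product are due to McCormick [14] and to Al-Khayyal and Falk [1], and shared product variables are the basis of the method of Sherali and Tuncbilek [16]. Anstreicher [3] shows that convexifying all products jointly dominates the use of separate envelopes. Boland *et al.* [5] show that termwise relaxation of one random bilinear function loses a factor of order $\sqrt n$. Work on the cluster problem [9, 18, 12] estimates the number of boxes that survive near a minimizer, in terms of local constants. Dey *et al.* [7] prove exponential lower bounds on trees for integer programs. We know of no result that determines the tree size for random nonconvex programs with a growing number of quadratic constraints.

In this paper, we let $n=2m$ and $x=(w,z)$ with $w,z\in\mathbb R^m$, and consider

$$
\text{(BP)}\qquad \min f_0(x)\quad\text{s.t.}\quad f_p(x)\le 0,\ \ p=1,\dots,P,\qquad x\in[0,1]^n,
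$$

where $f_p(x)=w^TB^pz+c^px-b^p$ and $b^0=0$. We assume that $1\le P\le m$ and that $\log P/\log m\to\alpha\in[0,1]$ as $m\to\infty$. The entries of the $c^p$ are independent, have mean zero and lie in $[-1,1]$, and $|b^p|\le1$. These linear data are independent of the matrices. The matrices are independent of each other and follow one of two models.

- In the *Gaussian model*, all entries are independent standard normal variables.
- In the *integer model*, $m$ is even. In each row of $B^1,\dots,B^P$, a uniformly random half of the entries is set to zero, independently of the other rows. All remaining entries, and those of $B^0$, are independent and uniform on $\{-10,\dots,10\}$.

With $P=m$, the integer model is the test family of [2], rescaled to the unit box.

The exponent $1/4$ in the abstract reflects the factor $\sqrt n$ of [5], and its lower bound is a short volume argument. Our main concerns are the effect of $P$ and the matching upper bounds.

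Informally, the effect of $P$ arises as follows. A random bilinear form is of order $n$ at a typical point and of order $n^{3/2}$ at its extremes, while a linear relaxation on a box of width $\delta$ errs by about $n^2\delta^2$. The objective is thus resolved at $\delta\approx n^{-1/4}$, but a constraint relaxed on its own is hardly felt until $\delta\approx n^{-1/2}$. The constraints raise the optimal value by about $P\sqrt n$. This leaves a cube of side about $P/n$ whose points beat the optimum and can be excluded only by the constraints. Covering it takes $(P/\sqrt n)^n$ boxes, which overtakes $n^{n/4}$ at $P=n^{3/4}$.

Section 2 defines the relaxations. Section 3 states the algorithm and the two theorems, which are proved in Sections 4 and 5. Section 6 returns to the test problems of [2].

## 2. Four Relaxations

Let $\Omega=\{x:\ell\le x\le L\}\subseteq[0,1]^n$. We compare the following relaxations of BP on $\Omega$.

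**ROW.** Write $w^TB^pz=x^TQ^px$, where $Q^p$ is symmetric with zero diagonal blocks, and put $y^p=Q^px$. Replace each product $x_jy^p_j$ by its convex envelope over the rectangle formed by the ranges of $x_j$ and $y_j^p$ on $\Omega$. This is the relaxation $REL_{GQP}$ of [2].

**ENV.** Replace each $f_p$ by its convex envelope over $\Omega$. No method that uses a separate convex underestimator for each function is stronger.

**RLT.** Replace $w_iz_j$ in all functions by one variable $t_{ij}$, subject to the four McCormick inequalities. This is the form implemented in [2].

**SDP.** Add to RLT a symmetric matrix $X$ with off-diagonal block $(t_{ij})$, subject to $X\succeq xx^T$ and $X_{ii}\le(\ell_i+L_i)x_i-\ell_iL_i$.

The *bound* of $\Omega$ is the optimal value of the relaxation, taken as $+\infty$ if the relaxation is infeasible. At a point of a relaxation, the *error* $e_p$ is $f_p(x)$ minus its relaxed value, and $e=(e_0,\dots,e_P)$.

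We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $B^\lambda=\sum_{p=0}^P\lambda_pB^p$ and $\beta=\max_{|\lambda|=1}\|B^\lambda\|$. For $x\in\Omega$, let $d_i$ and $d_j'$ be the distances of $w_i$ and $z_j$ from the nearer ends of their intervals. The letters $c,C$ denote positive constants, independent of $m$, that may change from line to line.

LEMMA 1. *Let the edges of $\Omega$ have length at most $\delta$.*

*(a) For ROW, $\sum_{ij}|B^p_{ij}|d_id'_j\le e_p\le\beta m^{3/2}\delta^2$.*

*(b) For ENV, $cm^{-1/2}\sum_{ij}|B^p_{ij}|d_id'_j\le e_p\le\beta m\delta^2$.*

*(c) For RLT, $|e|\le\beta m^{3/2}\delta^2$. The McCormick inequalities hold whenever $|t_{ij}-w_iz_j|\le d_id_j'$.*

*(d) For SDP, $|e|\le\beta m\delta^2$.*

*Proof.* (a) On a rectangle, the convex envelope of $st$ lies below $st$ by
$$\min\{(s-s_{\min})(t-t_{\min}),\ (s_{\max}-s)(t_{\max}-t)\}.$$
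The range of $y^p_j$ has length at most $\delta\sum_k|Q^p_{jk}|$. The distance of $y_j^p$ from either end is at least the sum over $k$ of $|Q^p_{jk}|$ times the corresponding distance for $x_k$. Sum over $j$, and use $\sum_{ij}|B^p_{ij}|\le m^{3/2}\beta$.

(b) The error is the maximum of $-E(\tilde w-w)^TB^p(\tilde z-z)$ over random points $\tilde x\in\Omega$ with mean $x$. This gives the upper bound. Now take $\tilde x=x\pm((d_i\sigma_i)_i,(d'_j\sigma'_j)_j)$, with sign vectors $\sigma,\sigma'$. Optimizing over $\sigma$ and averaging over $\sigma'$, Khintchine's inequality gives
$$e_p\ge c\sum_id_i\Big(\sum_j(B^p_{ij}d'_j)^2\Big)^{1/2}.$$
The lower bound follows by Cauchy–Schwarz.

(c), (d) Put $Z=(t_{ij}-w_iz_j)$. Then $|e|=\max_{|\lambda|=1}|\langle B^\lambda,Z\rangle|$ is at most $\beta$ times the nuclear norm of $Z$. Each McCormick inequality bounds $Z_{ij}$ or $-Z_{ij}$ by a number between $d_id'_j$ and $\delta^2$. Hence the nuclear norm is at most $m^{3/2}\delta^2$, and (c) follows. For SDP the nuclear norm is at most $\frac12\operatorname{tr}(X-xx^T)\le m\delta^2$. q.e.d.

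REMARK. Part (a) also holds if each $f_p$ is relaxed term by term with its own variables $t^p_{ij}$. Everything we prove about ROW applies to that relaxation as well. The loss in the exponent therefore comes from not sharing variables, rather than from grouping terms into rows.

## 3. A Branch and Bound Algorithm

Fix a tolerance $\epsilon$ and one of the relaxations. We analyze a best-bound algorithm of the type used in [2].

1. Start with a list containing $[0,1]^n$, and compute its bound.
2. Select a box with the smallest bound. If this bound is $+\infty$, stop. Otherwise let $x$ be an optimal solution of its relaxation.
3. If $f_0(x)$ exceeds the bound by at most $\epsilon$ and $f_p(x)\le\epsilon$ for all $p\ge1$, stop.
4. Bisect a longest edge, replace the box by its two halves, compute their bounds, and go to Step 2.

Our lower bounds apply to all rules for choosing and dividing boxes. Let $v_\epsilon$ be the optimal value of BP when the constraints are weakened to $f_p\le\epsilon$. An *$\epsilon$-certificate* is a cover of $[0,1]^n$ by boxes whose bounds are all at least $v_\epsilon-\epsilon$. Suppose a rectangular branch and bound method returns an $\epsilon$-feasible point, and proves that no feasible point is better by more than $\epsilon$. Then the boxes whose relaxations it has solved include an $\epsilon$-certificate.

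Table I defines an exponent $\gamma$ for each relaxation. Here $s_+=\max\{s,0\}$, and "with high probability" means with probability tending to one.

TABLE I. The exponent $\gamma$

| Relaxation | General $\alpha$ | $P=n/2$ |
|---|---|---|
| ROW | $\frac14+(\alpha-\frac34)_+$ | $\frac12$ |
| RLT | $\frac14$ | $\frac14$ |
| ENV | $(\alpha-\frac34)_+$ | $\frac14$ |
| SDP | $0$ | $0$ |

THEOREM 1. *In either model, let $0\le\epsilon\le m$. With high probability, every $\epsilon$-certificate has at least $n^{(\gamma-o(1))n}$ boxes.*

THEOREM 2. *In the Gaussian model, let $\epsilon\ge m^{-A}$ for a fixed $A$. With high probability, BP is feasible and the algorithm solves at most $n^{(\gamma+o(1))n}$ relaxations. For SDP it solves at most $C^n$.*

Thus, in the Gaussian model with $m^{-A}\le\epsilon\le m$, Table I gives the exponent of the smallest tree, and no branching rule has a better exponent than bisection.

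## 4. Lower Bounds

Put $F_p=m^{-3/2}f_p$ and $h(x)=m^{-3/2}w^TB^0z$. Let $x^*$ be a vertex minimizing $h$ on $[0,1]^n$, chosen as a function of $B^0$. Put
$$h^*=h(x^*),\qquad \mathcal A(\theta)=\{x\in[0,1]^n:h(x)\le h^*+\theta\},\qquad k=\lceil m/\sqrt{\log m}\rceil .$$
Note that $|c^px-b^p|\le3m$ on $[0,1]^n$. An event has *overwhelming probability* if its failure probability is eventually smaller than every power of $1/m$.

LEMMA 2. *In either model, the following hold with overwhelming probability.*

*(a) $\beta\le C\sqrt m$.*

*(b) $h^*\le-c$.*

*(c) $\sum_{i\in I,j\in J}|B^\lambda_{ij}|\ge ck^2|\lambda|$ for all $\lambda$ and all index sets $I,J$ of size $k$.*

*Proof.* For unit vectors $\lambda,u,u'$, the variable $u^TB^\lambda u'$ is subgaussian with a constant parameter. In the integer model this follows by conditioning on the absolute values of the entries. A union bound over $1/6$-nets of the three spheres gives (a).

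For (b), take $z=\mathbf 1$, and let $w$ indicate the negative row sums of $B^0$. Then $w^TB^0z$ is a sum of $m$ independent variables, each with mean at most $-c\sqrt m$ and subgaussian parameter $C\sqrt m$.

For (c), call a position of $B^p$ *free* if the model does not force it to zero. By Hoeffding's bound for sampling without replacement [11], a given $k\times k$ submatrix has fewer than $k^2/4$ free positions with probability at most $e^{-ck^2}$. There are at most $4^m(P+1)$ submatrices. Condition on a pattern in which all of them have at least $k^2/4$ free positions.

For a unit $\lambda$, the variables $|B_{ij}^\lambda|$ are now independent and uniformly subgaussian. Let $s_{ij}\le1$ be the sum of $\lambda_p^2$ over those $p$ for which $(i,j)$ is free. Comparing second and fourth moments gives $E|B^\lambda_{ij}|\ge c\sqrt{s_{ij}}\ge cs_{ij}$. The sum in (c) thus has mean at least $ck^2$, and it falls below half its mean with probability at most $e^{-ck^2}$. Since $k^2\gg m\log m$, we may take a union bound over $I$, $J$ and a $(1/m)$-net of unit vectors. By (a), passing to the net changes the sum by $O(m)$. q.e.d.

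The next lemma says that the near-optimal set of the unconstrained objective is thin. The perturbation idea is familiar from the study of peaks of Gaussian fields [8]. The comparison between distributions is Lindeberg's method, as used for spin glasses in [6].

LEMMA 3. *Let $m^{-1/4}\le\theta\le1$. Let $\Gamma$ be a standard Gaussian $m\times m$ matrix independent of $B^0$, and put $W=\max_{x\in\mathcal A(\theta)}m^{-3/2}|w^T\Gamma z|$. Then $EW\le C\sqrt\theta$. In the Gaussian model, $W\le C\sqrt\theta$ with overwhelming probability.*

*Proof.* Put $M(X)=m^{-3/2}\max_{x\in[0,1]^n}w^TXz$. If $X$ has independent symmetric entries with variance $s^2$ and bounded fourth moments, then
$$|EM(X)-sEM(\Gamma)|\le Cm^{-1/4}.\tag{1}$$
To see this, replace $\max w^TXz$ by $\omega^{-1}\log\sum\exp(\omega w^TXz)$, summed over the vertices. This changes it by at most $n/\omega$. The fourth derivative of the new function with respect to any one entry is $O(\omega^3)$. The entries of $X$ and $s\Gamma$ have the same first three moments, so exchanging them one at a time changes the expectation by $O(\omega^3m^2)$ in total. Taking $\omega=m^{-1/4}$ gives (1).

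Let $t=\sqrt\theta$ and $W_\pm=\max_{\mathcal A(\theta)}(\pm m^{-3/2}w^T\Gamma z)$. Since $M(-B^0)=-h^*$,
$$tW_\pm\le M(-B^0\pm t\Gamma)-M(-B^0)+\theta.\tag{2}$$
By (1) and $EM(\Gamma)\le C$, the right side has expectation at most $C(t^2+m^{-1/4})+\theta\le C\theta$. Also $W\le W_++W_-+m^{-3/2}|w^{*T}\Gamma z^*|$, and the last term has expectation at most $m^{-1/2}$. This proves the first claim.

In the Gaussian model, the maxima in (2) are $2m^{-1/2}$-Lipschitz functions of standard normal variables. With overwhelming probability they lie within $m^{-1/4}$ of their means, which gives the second claim. q.e.d.

A thin set is unlikely to contain a point that satisfies many constraints. We prove this by Mendelson's small-ball method [15].

LEMMA 4. *Let $\alpha>3/4$ and $\theta=P/(m\log m)$. With high probability, no $x\in\mathcal A(\theta)$ satisfies $f_p(x)\le m$ for all $p\ge1$.*

*Proof.* Let $\psi(s)=\min\{1,(s-4)_+\}$ and $\psi_p(x)=\psi(w^TB^pz/m)$. If $f_p(x)\le m$, then $\psi_p(x)=0$.

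Fix $B^0$ with $\|B^0\|\le C\sqrt m$ and $h^*\le-c$. Since $\theta\to0$, every $x\in\mathcal A(\theta)$ has $|w||z|\ge cm$. For such $x$ and $p\ge1$,
$$E\psi_p(x)\ge\Pr(w^TB^pz\ge5m)\ge c.$$
This is immediate in the Gaussian model. In the integer model, the free positions carry at least a quarter of $\sum w_i^2z_j^2$ with probability at least $1/3$. On that event the Berry–Esseen theorem applies with error $O(1/m)$.

Let $\sigma_p$ be independent random signs, and take all suprema over $\mathcal A(\theta)$. The function $\psi$ is 1-Lipschitz and $\psi(0)=0$. The symmetrization and contraction inequalities [13, Lemma 6.3 and Theorem 4.12] give, conditionally on $B^0$,
$$E\sup\Big|\sum_{p\ge1}(\psi_p-E\psi_p)\Big|\le\frac4mE\sup\Big|\sum_{p\ge1}\sigma_pw^TB^pz\Big|\le C\sqrt{Pm}\,EW.$$
The last step is immediate in the Gaussian model. In the integer model, condition on the absolute values of the entries and use the contraction principle to replace them by 10. Then bound the resulting Rademacher average by $\sqrt{\pi/2}$ times the Gaussian one [13, Section 4.2].

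By Lemma 3, the average of the right side over $B^0$ is at most $C\sqrt{Pm\theta}=o(P)$. A point with all $\psi_p(x)=0$ would make the supremum on the left at least $cP$. Markov's inequality completes the proof. q.e.d.

For $x\in\Omega$, let $\pi(x)$ be the $k$th largest $d_i$ multiplied by the $k$th largest $d'_j$.

LEMMA 5. *For $m^{-2}\le\tau\le1$ and any box $\Omega\subseteq[0,1]^n$, the set $\{x\in\Omega:\pi(x)\le\tau\}$ has volume at most $\tau^mm^{o(m)}$.*

*Proof.* Let $s$ be the smallest power of two that is at least $\tau$ and at least the $k$th largest $d_i$. Then at least $m-k$ of the $d_i$ are at most $s$, and at least $m-k$ of the $d'_j$ are at most $2\tau/s$. There are $O(\log m)$ values of $s$ and at most $4^m$ choices of the indices. Each choice contributes volume at most $(2s)^{m-k}(4\tau/s)^{m-k}=(8\tau)^{m-k}$. Finally, $k=o(m)$. q.e.d.

*Proof of Theorem 1.* Assume the conclusions of Lemma 2. Then $|(f_0(x),\dots,f_P(x))|\le Cm^{3/2}$ on $[0,1]^n$, and $v_\epsilon-\epsilon\ge-Cm^{3/2}$.

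We first prove the exponent $1/4$ for RLT and ROW. Let $\tau=C_1m^{3/2}/k^2$, where $C_1$ is a large constant. Suppose that $x\in\Omega$ has $\pi(x)\ge\tau$, and let $I$ and $J$ index the $k$ largest $d_i$ and $d'_j$.

In RLT we may change each $t_{ij}$ with $(i,j)\in I\times J$ by any amount in $[-\tau,\tau]$ from the value $w_iz_j$. The resulting error vectors form a convex set with support function $\tau\sum_{I\times J}|B^\lambda_{ij}|$. By Lemma 2(c), this set contains the ball of radius $cC_1m^{3/2}$ about the origin. In ROW, Lemmas 1(a) and 2(c) give $e_p\ge cC_1m^{3/2}$ for every $p$.

In either case the relaxation has a feasible point with value below $v_\epsilon-\epsilon$. Hence $\pi<\tau$ throughout every box of a certificate. By Lemma 5, the certificate has at least $m^{m/2-o(m)}=n^{(1/4-o(1))n}$ boxes.

It remains to treat ROW and ENV for $\alpha>3/4$. With $\theta$ as in Lemma 4, with high probability
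$$v_\epsilon\ge(h^*+\theta)m^{3/2}-3m.$$
Let $U$ be the cube of side $c_1\theta$ in the corner $x^*$ of $[0,1]^n$. For a small constant $c_1$, Lemma 2(a) gives $h\le h^*+\theta/2$ on $U$. Since $\theta m^{3/2}\gg m$, we have $f_0<v_\epsilon-\epsilon$ on $U$.

Let $U'$ be the subset of $U$ on which $f_p\le m\log m$ for all $p\ge1$. Given $B^0$, a fixed point of $U$ lies outside $U'$ with probability at most $Pe^{-c\log^2m}$. By Fubini's theorem and Markov's inequality, with high probability $U'$ has volume at least $\frac12(c_1\theta)^n$.

Let $\Omega$ belong to a certificate, and let $x\in U'\cap\Omega$. The relaxed objective at $x$ is below $v_\epsilon-\epsilon$, so $x$ violates some relaxed constraint. For that constraint, $e_p<f_p(x)\le m\log m$. Lemmas 1 and 2(c) now give
$$\pi(x)\le Cm^{-1}\log^2m\quad\text{for ROW},\qquad\pi(x)\le Cm^{-1/2}\log^2m\quad\text{for ENV}.$$
By Lemma 5, covering $U'$ takes at least $\theta^{2m}m^{m-o(m)}$ boxes for ROW, and at least $\theta^{2m}m^{m/2-o(m)}$ boxes for ENV. Since $\theta=m^{\alpha-1+o(1)}$, the exponents are $\alpha-1/2$ and $\alpha-3/4$. q.e.d.

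## 5. Upper Bounds

We now work in the Gaussian model. Let $v(\eta)$ be the minimum of $F_0$ on $[0,1]^n$ subject to $F_p\le\eta$ for $p\ge1$, and put $v=v(0)$. Let $\mathcal N$ be the event of Lemma 2(a). For vectors in $\mathbb R^m$, write $\bar w=m^{-1}\sum w_i$ and $\langle a,w\rangle=m^{-1}a^Tw$.

We first show that the optimum stays away from the degenerate faces $w=0$ and $z=0$. We use Gordon's inequality [10] in the form of [17]. For a standard Gaussian matrix $\Gamma$, independent standard Gaussian vectors $g,g'$, compact ranges for $\lambda$ and $w$, and a continuous function $\chi$,
$$\Pr\Big(\min_\lambda\max_w[\lambda^T\Gamma w+\chi(w)]<0\Big)\le2\Pr\Big(\min_\lambda\max_w[\,|\lambda|g^Tw+|w|\lambda^Tg'+\chi(w)]\le0\Big).\tag{3}$$

LEMMA 6. *There is a constant $c_2>0$ such that $v\le-c_2$ with high probability.*

*Proof.* Adding constraints can only increase $v$, so we take $P=m$. Define an array $a$, indexed by $(p,i)$, by $a_{0i}=1$ and $a_{pi}=m^{-1/2}$ for $p\ge1$. Then $|a|^2=2m$. Put $s_j=\sum_{p,i}a_{pi}B^p_{ij}$, and let $z$ indicate the negative $s_j$. With high probability, $|z|^2\sim m/2$ and $s^Tz\sim-m^{3/2}/\sqrt\pi$.

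The components of the columns $(B^p_{ij})_{p,i}$ orthogonal to $a$ are independent of $s$. We may therefore write
$$(B^pz)_i=|z|\Gamma_{pi}+\zeta a_{pi},\qquad\zeta=\frac{s^Tz-|z|\sum_{p,i}a_{pi}\Gamma_{pi}}{2m},$$
where $\Gamma$ is a standard Gaussian array independent of $s$. With high probability, $\zeta\sim-\sqrt m/(2\sqrt\pi)$. Hence
$$w^TB^0z=|z|(\Gamma w)_0+\zeta m\bar w,\qquad w^TB^pz=|z|\Big((\Gamma w)_p-\frac{1+o(1)}{\sqrt{2\pi}}\sqrt m\,\bar w\Big)\quad(p\ge1).\tag{4}$$

We claim that with high probability some $w\in[0,1]^m$ with $\bar w\ge c$ satisfies $(\Gamma w)_p\le\sqrt m\,\bar w/3$ for all $p\ge1$. By the minimax theorem and the symmetry of $\Gamma$, the failure probability is the left side of (3), with $\lambda$ in the unit simplex and $\chi(w)=\sqrt m\,\bar w/3$.

On the right side of (3), choose $w_i=\min\{(g_i)_+,K\}/K$ for a constant $K$. The bracket is then at least
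$$|\lambda|\Big(g^Tw-\big|(-|w|g'-\tfrac13\sqrt m\,\bar w\mathbf 1)_+\big|\Big).$$
By the law of large numbers, $K/m$ times the expression in parentheses converges in probability. As $K\to\infty$, its limit tends to
$$\frac12-\Big(E\Big(\frac{g_1}{\sqrt2}-\frac1{3\sqrt{2\pi}}\Big)_+^2\Big)^{1/2}.$$
This is positive, because $E(g_1/\sqrt2)_+^2=1/4$. Fixing a large $K$, and then $c$ below the limit of $\bar w$, proves the claim.

Choose such a $w$ as a function of rows $1,\dots,m$ of $\Gamma$. With high probability, $(\Gamma w)_0$ and all the $c^px-b^p$ are at most $\sqrt m\log m$ in absolute value. Since $1/3<1/\sqrt{2\pi}$, equation (4) shows that $x$ is feasible and that $F_0(x)\le-c_2$. q.e.d.

On $\mathcal N$, every point with $F_0(x)\le-c_2/2$ lies in
$$X_0=\{x\in[0,1]^n:|w|^2\ge c_0m,\ |z|^2\ge c_0m\}$$
for a suitable constant $c_0>0$. In particular, $\bar w,\bar z\ge c_0$ on $X_0$. A *grid cube* of side $\delta=2^{-j}$ is a cube of the regular subdivision of $[0,1]^n$.

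The next lemma counts nearly optimal cubes at every scale. We perturb the data so that a given candidate becomes the actual optimum, in the spirit of the winner-gap arguments of Beier and Vöcking [4].

LEMMA 7. *Let $0<\xi\le c_0/2$, and let $\rho\in(\sqrt\xi/2,\sqrt\xi]$ be a power of two. Let $N$ count the grid cubes of side $\rho$ that contain a point $x\in X_0$ with*
$$F_0(x)\le v+u_0,\qquad F_p(x)\le u_p\quad(p\ge1)$$
*for some $u\ge0$ with $|u|\le\xi$. Then $E[N\mathbf 1_{\mathcal N}]\le C^n\xi^{-4}$.*

*Proof.* Condition on the linear data. Cover $[0,1]^n$ by at most $(2/\xi)^4$ closed *slices*, on each of which $\bar w$, $\bar z$, $\langle w,w\rangle$ and $\langle z,z\rangle$ vary by at most $\xi$. Fix a slice $S$. In each grid cube that meets $S\cap X_0$, fix a point $y=(w^\circ,z^\circ)$ of the intersection. Put $a=\langle w^\circ,w^\circ\rangle/\bar w^\circ$ and $a'=\langle z^\circ,z^\circ\rangle/\bar z^\circ$, both in $(0,1]$, and define
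$$H_y(x)=\bar z\,\langle a\mathbf 1-w^\circ,w\rangle+\bar w\,\langle a'\mathbf 1-z^\circ,z\rangle-5c_0^{-2}\xi\,\bar w\bar z.$$

For $x\in S$,
$$\langle a\mathbf 1-w^\circ,w\rangle-\tfrac12\langle w-w^\circ,w-w^\circ\rangle=a(\bar w-\bar w^\circ)+\tfrac12\big(\langle w^\circ,w^\circ\rangle-\langle w,w\rangle\big),$$
which is at most $3\xi/2$ in absolute value. The same holds for $z$. Also $\bar w,\bar z\ge c_0/2$ on $S$. Consequently, for some constant $C_2$:

(i) $H_y(x)\le-\xi$ if $x\in S\cap X_0$ lies in the cube of $y$;

(ii) $H_y(x)>0$ if $x\in S$ and $|x-y|^2>C_2\xi m$.

Moreover, $H_y(x)=m^{-3/2}w^TKz$, where $K$ has rank at most two and entries $O(m^{-1/2})$. Its Frobenius and nuclear norms are thus $O(\sqrt m)$.

Round each coordinate of $u/\xi$ up to a positive multiple of $(P+1)^{-1/2}$. This gives a vector $\hat u$ with $|\hat u|\le2$, and there are at most $4^{P+1}$ such vectors. Let $\mathcal E(y,\hat u)$ be the event that the cube of $y$ contains a point $x\in S\cap X_0$ with $F_0(x)\le v+\xi\hat u_0$ and $F_p(x)\le\xi\hat u_p$ for $p\ge1$. Let $\mathcal F(y)$ be the event that BP restricted to $S$ is feasible, and that all its optimal solutions lie within distance $\sqrt{C_2\xi m}$ of $y$.

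Suppose the data lie in $\mathcal E(y,\hat u)$, and replace each $B^p$ by $B^p+\hat u_pK$. By (i), $x$ becomes feasible, with objective value at most the old $v$. By (ii), a point of $S$ far from $y$ that is now feasible was feasible before, and its objective value is now greater than the old $v$. The translated data therefore lie in $\mathcal F(y)$.

The translation has squared length $O(m)$. On $\mathcal N$, its inner product with the data is $\operatorname{tr}(K^TB^{\hat u})=O(m)$. It thus changes the Gaussian density by a factor of at most $e^{Cm}$, and
$$\Pr(\mathcal E(y,\hat u)\cap\mathcal N)\le e^{Cm}\Pr(\mathcal F(y)).$$
By a volume comparison, a ball of radius $\sqrt{C_2\xi m}$ meets at most $C^n$ grid cubes of side $\rho$. At most $C^n$ of the events $\mathcal F(y)$ can therefore occur together, so $\sum_y\Pr(\mathcal F(y))\le C^n$. Summing over $\hat u$ and $S$ proves the lemma. q.e.d.

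Lemma 7 will settle RLT and SDP for all $\alpha$, and ROW and ENV for $\alpha=1$. The remaining cases need two more estimates.

LEMMA 8. *Let $\alpha<1$ and $\theta_0=m^{-1/4}+(P/m)\log^2m$, and let $\eta\ge m^{-A'}$ for a fixed $A'$. With probability $1-O(\log^{-2}m)$,*
$$v-v(\eta)\le C\theta_0m^{1/4}\sqrt\eta\,\log^2m.$$

*Proof.* Put $G=P^{-1/2}\sum_{p\ge1}B^p$ and $g(x)=m^{-3/2}w^TGz$. Replace $(B^0,G)$ by
$$(B^0\cos\phi-G\sin\phi,\ B^0\sin\phi+G\cos\phi),$$
keeping each $B^p-G/\sqrt P$ fixed. This rotation preserves the distribution of the data. We mark rotated quantities by a superscript $\phi$. Then
$$F_0^\phi=F_0-(1-\cos\phi)h-g\sin\phi,\qquad F_p^\phi=F_p+\frac{h\sin\phi-(1-\cos\phi)g}{\sqrt P}.$$
On $\mathcal N$, both $h$ and $g$ are bounded. So if $h(x)\le-c$ and $\phi>0$ is small,
$$F_0^\phi(x)\le F_0(x)+C\phi^2+\phi|g(x)|,\qquad F^\phi_p(x)\le F_p(x)-c\phi/\sqrt P.\tag{5}$$

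First apply (5) at $x^*$, which is independent of the constraints. With overwhelming probability, $|g(x^*)|$ and all $F_p(x^*)$ with $p\ge1$ are at most $m^{-1/2}\log m$. Taking $\phi=C\sqrt{P/m}\log m=o(1)$ makes $x^*$ feasible for the rotated problem, and gives $v^\phi\le h^*+C\theta_0$. By Gaussian concentration, $h^*$ and its rotated counterpart lie within $m^{-1/4}$ of their common mean. Since the rotation preserves the distribution,
$$v\le h^*+C\theta_0<0\tag{6}$$
with overwhelming probability. As $v(\eta)\ge h^*-3m^{-1/2}$, this proves the lemma for $\eta\ge m^{-1/2}$.

Now let $\eta<m^{-1/2}$, and let $x$ attain $v(\eta)$. By (6), $x\in\mathcal A(C\theta_0)$. Lemmas 2 and 3, the latter with $\Gamma=G$, give $h(x)\le-c$ and $|g(x)|\le C\sqrt{\theta_0}$ with overwhelming probability. Take $\phi=C\eta\sqrt P=o(1)$ in (5). Since $P\le m\theta_0$,
$$v^\phi\le v(\eta)+C\eta^2P+C\eta\sqrt{P\theta_0}\le v(\eta)+C\theta_0\eta\sqrt m.$$

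Let $V$, $V^\phi$ and $V(\eta)$ be the minima of $0$ and the corresponding optimal values. They have bounded second moments, so the exceptional events contribute less than any power of $1/m$ to their expectations. Hence
$$E[V-V(\eta)]=E[V^\phi-V(\eta)]\le C\theta_0\eta\sqrt m\le C\theta_0m^{1/4}\sqrt\eta.$$
The variable $V-V(\eta)$ is nonnegative, and it equals $v-v(\eta)$ when (6) holds. Markov's inequality completes the proof. q.e.d.

LEMMA 9. *Let $\alpha<1$, $\theta>0$ and $\delta=2^{-j}\ge m^{-A'}$. Let $N$ count the grid cubes of side $\delta$ that contain a point $x\in X_0$ satisfying, for some $\eta$,*
$$F_p(x)\le\eta\quad(p\ge1),\qquad F_0(x)\le v(\eta)+\theta.$$
*Then $E[N\mathbf 1_{\mathcal N}]\le m^{o(m)}(1+\theta/\delta)^n$.*

*Proof.* Condition on the linear data, and let $x$ be such a point. With $z$ fixed, minimizing $F_0$ subject to $F_p\le\eta$ is a feasible linear program in $w$, with value at least $v(\eta)$. Let $\lambda\ge0$ be its optimal multipliers, and put $\Lambda=F_0+\sum_{p\ge1}\lambda_pF_p$. By duality,
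$$\min_{w'\in[0,1]^m}\Lambda(w',z)\ge v(\eta)+\eta\sum_{p\ge1}\lambda_p\ge\Lambda(x)-\theta.$$
Let $\nu=(1,\lambda)/|(1,\lambda)|$ and $Y=m\nabla_w\sum_p\nu_pF_p(x)$. Then $Y$ is $m^{-1/2}B^\nu z$ plus a term from the linear data. Since $\Lambda$ is affine in $w$,
$$\frac1m\sum_i|Y_i|\min\{w_i,1-w_i\}\le\theta.\tag{7}$$
Exchanging the roles of $w$ and $z$ gives a unit vector $\nu'$ and a vector $Y'$ with the corresponding property.

Replace $x$ by the center $(w^\circ,z^\circ)$ of its cube, and replace $\nu,\nu'$ by points of a $(\delta/m)$-net of the unit sphere. On $\mathcal N$, this moves $(Y,Y')$ by at most $C\delta\sqrt m$. Call the new vector $Y^\circ\in\mathbb R^n$. There are at most $(3m/\delta)^{2(P+1)}=m^{o(m)}$ pairs of net points.

For each coordinate $i$, let $q_i$ be the number of grid intervals between the cube and the nearer end of $[0,1]$. By (7) and the bound on the displacement, there is an exceptional set of at most $k$ coordinates outside which
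$$q_i\ge1\quad\Longrightarrow\quad|Y^\circ_i|\le\Big(\frac\theta{q_i\delta}+\delta\Big)\log m.\tag{8}$$
Indeed, only $O(m/\log m)$ coordinates can fail (8). We may also include in the exceptional set the index of a largest entry of $z^\circ$.

Fix the cube, the net points and the exceptional set. The two halves of $Y^\circ$ are jointly Gaussian, with covariances $|z^\circ|^2I/m$ and $|w^\circ|^2I/m$. Both are at least $c_0I/4$, because each coordinate of the center is at least half the corresponding coordinate of $x$. The cross-covariance is a multiple of $w^\circ z^{\circ T}$. So the component of the second half orthogonal to $z^\circ$ is independent of the first half and of the component along $z^\circ$.

Any principal submatrix of $I-z^\circ z^{\circ T}/|z^\circ|^2$ that omits a largest entry of $z^\circ$ has determinant at least $1/m$. Hence the coordinates constrained by (8) have joint density at most $C^n\sqrt m$. The probability of (8) is at most this bound times the product of the lengths of the intervals in (8).

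Now sum over cubes, one coordinate at a time. A nonexceptional coordinate contributes at most
$$2+4\sum_{1\le q\le1/\delta}\Big(\frac\theta{q\delta}+\delta\Big)\log m\le C(1+\theta/\delta)\log^2m.$$
The exceptional coordinates together contribute at most $\delta^{-k}=m^{o(m)}$, and there are at most $2^n$ exceptional sets. q.e.d.

*Proof of Theorem 2.* Assume $\mathcal N$ and $v\le-c_2$. Every box produced by the algorithm whose longest edge is $\delta$ lies in a grid cube of side $\delta$, and each grid cube contains fewer than $2^n$ such boxes. Let $N(\delta)$ count the grid cubes of side $\delta$ that contain such a box divided in Step 4. The algorithm solves at most $1+2^{n+1}\sum_\delta N(\delta)$ relaxations.

A divided box has some error $e_p>\epsilon$. By Lemma 1, $\delta$ is then at least a fixed power of $1/m$, so only $O(\log m)$ values of $\delta$ occur. A divided box also has bound at most $m^{3/2}v$, because the list covers the feasible set. Its relaxed solution therefore satisfies
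$$F_0(x)\le v+m^{-3/2}e_0,\qquad F_p(x)\le m^{-3/2}e_p\quad(p\ge1).\tag{9}$$

By Lemma 1, $m^{-3/2}|e|\le\xi:=C\kappa\delta^2$ with $C\ge1$, where
$$\kappa=1,\quad\sqrt m,\quad\sqrt{P+1},\quad\sqrt{m(P+1)}$$
for SDP, RLT, ENV and ROW respectively. If $\xi>\min\{c_0,c_2\}/2$, then $N(\delta)\le\delta^{-n}\le(C\kappa)^{n/2}$. Otherwise (9) puts $x$ in $X_0$, and Lemma 7 applies. Each cube of side $\rho$ contains at most $(\sqrt\xi/\delta)^n$ cubes of side $\delta$, and $\xi^{-4}$ is at most a power of $m$. By Markov's inequality, with high probability $N(\delta)\le(C\kappa)^{n/2}$ for all relevant $\delta$. This proves the theorem for SDP and RLT, and for ENV and ROW when $\alpha=1$.

Let $\alpha<1$. Every $m^{-3/2}e_p$ is at most $\eta:=C\kappa'\delta^2$, where $\kappa'=1$ for ENV and $\kappa'=\sqrt m$ for ROW. If $\eta>c_2/2$, then $N(\delta)\le(C\kappa')^{n/2}$. Otherwise $x\in X_0$. By Lemma 8 and (9), with high probability we have, for all these $\delta$,
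$$F_0(x)\le v(\eta)+\theta,\qquad\theta=\eta+C\theta_0m^{1/4}\sqrt\eta\,\log^2m.$$
Since $\theta_0m^{1/4}=m^{(\alpha-3/4)_++o(1)}$,
$$\theta/\delta\le\sqrt{\kappa'}\,m^{(\alpha-3/4)_++o(1)}=m^{\gamma+o(1)}.$$
Lemma 9 and Markov's inequality give $N(\delta)\le m^{(\gamma+o(1))n}$ for all these $\delta$, with high probability. q.e.d.

## 6. Concluding Remarks

On the test family of [2], Theorem 1 rules out both fitted curves as asymptotic laws. Whatever the rule for dividing boxes, the implemented relaxation needs at least $n^{(1/4-o(1))n}$ linear programs, and the relaxation with separate variables needs at least $n^{(1/2-o(1))n}$. With Gaussian matrices both exponents are exact, so merging the products takes the square root of the tree size, up to a factor $n^{o(n)}$. In that setting, even exact convex envelopes of the individual functions have the same exponent as the shared McCormick inequalities.

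These statements are asymptotic and make no prediction for $n\le 16$. They also measure accuracy in the values of the functions, as in Section 3 of [2]. A fixed tolerance on individual products, as used in the experiments there, permits function errors of order $n^2$ and is not covered.

We have proved Theorem 2 only for Gaussian matrices, since its proof translates and rotates the data. For the integer model, Lemmas 1 and 2 give the matching upper bound for ROW when $P=m$ and $\epsilon=m$, because no box with edges shorter than $cm^{-1/2}$ is then divided. We leave the other upper bounds in that model open. Our lower bounds concern boxes in the original variables, and it would be of interest to know what is gained by also branching on the variables $y^p$.
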